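# Age-Jitter Tradeoffs in Single Server Systems with a Given Service Time Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue that must deliver every update keeps its destination fresh by serving new packets first, and keeps the delay variance (jitter) low by serving old packets first. We quantify this conflict for a stable GI/GI/1 queue with arrival rate $\lambda$, load $\rho$ and finite third moments. The scheduler is work conserving, does not know the service times, and may preempt only if they are exponential. Let $A_F$ and $V_F$ be the average age and delay variance under first come first serve (FCFS). We prove that every policy with average age $A$ and delay variance $V$ satisfies $A^2+2\lambda A(V-V_F)\ge A_F^2$. At every load, the optimal tradeoff curve is a line of slope $-2/\lambda$ between FCFS and a simple gated policy. With preemptive exponential service, the least variance at minimum age is at most $(2e-1)V_F$, which is sharp, and equals $(1+2\rho)V_F$ for Poisson arrivals. For a non-deterministic queue in heavy traffic, with all moments finite, we find the leading term of the least excess variance under every age constraint that tends to infinity.

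## I. Introduction

Many applications need both the latest update from a source and the complete stream of its updates. Age of information (AoI) measures the first need [3]. Packet delay and its variance measure the second. In this work, we ask how much delay variance a scheduler must add in order to remove a given amount of age.

Talak and Modiano [1], [2] introduced the function $V(\mathrm{AoI})$, the least delay variance under an average age constraint. Their designer chooses both the scheduling policy and the service time distribution. They show that $V$ diverges as the age approaches its minimum, because the variance of the service time itself must diverge. That argument gives no tradeoff once the service time distribution is given. For exponential service, [1] notes that the tradeoff with *mean* delay vanishes, but does not examine the variance.

For a given distribution, the two objectives have been studied separately. Preemptive last come first serve (LCFSp) minimizes age under exponential service [4], and many other disciplines are compared in [5]. Among non-preemptive disciplines, FCFS minimizes the delay variance [6] and LCFS maximizes it [7], [8]. Some intermediate disciplines are ordered by variance in [9]. We know of no earlier bound on the variance needed to reach a given age by scheduling alone.

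We consider general service times without preemption, and exponential service times with preemption. In both settings all work conserving policies have the same mean delay, so only the variance can pay for freshness. Assuming finite third moments, we obtain the following results.

- A lower bound on $V(\mathrm{AoI})$ holds at all loads and involves only $\lambda$, $A_F$ and $V_F$ (Theorem 1).
- The bound is attained on an interval of ages ending at $A_F$. There, each unit of age costs exactly $2/\lambda$ units of variance (Theorem 2).
- We identify the best policy at minimum age (Theorem 3). With preemptive exponential service, its variance is at most $2e-1$ times that of FCFS (Theorem 4). For LCFSp this ratio is unbounded.
- In heavy traffic, with all moments finite, the line extends to about $A_F/2$. Below that, the least excess variance is asymptotic to $A_F^2/(2\lambda\,\mathrm{AoI})$, provided $\mathrm{AoI}\to\infty$ (Theorem 5).

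We use Kingman's coupling of service disciplines [6]. Gated service is classical (see, e.g., [10]), and the level sets in the proof of Theorem 1 are related to the higher-order ages studied in [11].

Section II gives the model, and Section III proves the results that hold in general. Section IV treats memoryless service and heavy traffic, and Section V concludes.

## II. System Model

Packets are generated at times $0=t_1<t_2<\cdots$. The gaps $X_i=t_{i+1}-t_i$ are i.i.d. copies of $X>0$, with mean $1/\lambda$. Service times are independent of the gaps and are i.i.d. copies of $S>0$, with mean $1/\mu$. We assume throughout that $\rho=\lambda/\mu<1$ and that $X$ and $S$ have finite third moments.

A policy is causal and may be randomized. It serves one packet at a time, never idles while a packet is present, drops nothing, and does not see service times in advance. We consider two settings:

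- **(N)** The service time distribution is arbitrary, and preemption is not allowed.
- **(P)** Service times are exponential, and preemption is allowed.

In (N), we attach the $k$th service time $S_k$ to the $k$th service that is started, as in [6]. In (P), we let the packet in service, if any, depart at each point of a Poisson process of rate $\mu$. Neither convention changes the law of the system. The departure times $d_1<d_2<\cdots$, and hence the busy periods, are then the same for all policies.

Let $b_k$ be the start of the $k$th service in (N), and let $b_k=d_k$ in (P). Let $f_k=\max\{j:t_j\le b_k\}$. A policy assigns to *slot* $k$ an unserved packet $\sigma(k)\le f_k$, which departs at $d_k$. Conversely, any rule that chooses $\sigma(k)$ from the history at time $b_k$ can be implemented. In (P), one always serves the packet that the rule would choose if the slot occurred now.

### A. Delay and Age of Information

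Packet $i$ is delivered at time $t_i'$, with delay $D_i=t_i'-t_i$. The age is $A(t)=t-\max\{t_i:t_i'\le t\}$, with $A(t)=t$ before the first delivery. A packet is *informative* if it is delivered before every later packet. A waiting packet is *stale* if a later packet has already been delivered.

The mean delay $D$ does not depend on the policy $\pi$. Define
$$A^{\rm ave}(\pi)=\limsup_{T\to\infty}\mathbb E\Big[\frac1T\int_0^TA(t)\,dt\Big],\qquad \mathrm{VarD}(\pi)=\limsup_{n\to\infty}\mathbb E\Big[\frac1n\sum_{i=1}^nD_i^2\Big]-D^2 .$$
A superscript $F$ refers to FCFS on the same sample path. For the $c$th busy period, put
$$K_c=\frac12\sum_i\big(D_i^2-(D_i^F)^2\big),\qquad G_c=\int\big(A^F(t)-A(t)\big)\,dt,$$
where the sum and the integral are over that period. The two ages agree when the system is empty.

If the period has $n_c$ packets and length $B_c$, then $|K_c|,|G_c|\le n_cB_c^2$. These bounds are i.i.d. and independent of the policy. They are integrable, because $n_c$, $B_c$ and the cycle length have finite third moments when $X$ and $S$ do [12, Chs. 1 and 3]. Let $T_r$ be the start of busy period $r+1$. The law of large numbers and uniform integrability give
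$$\frac\lambda2(\mathrm{VarD}-V_F)=\limsup_{r}\frac{\mathbb E\sum_{c\le r}K_c}{\mathbb ET_r},\qquad A_F-A^{\rm ave}=\liminf_r\frac{\mathbb E\sum_{c\le r}G_c}{\mathbb ET_r}.\tag{1}$$
The same domination lets us pass from almost sure bounds on long-run averages to bounds on $A^{\rm ave}$ and $\mathrm{VarD}$.

### B. Age-Jitter Tradeoff Problem

We study the problem of [1] with the service time distribution held fixed:
$$V(\mathrm{AoI})=\inf\{\mathrm{VarD}(\pi):A^{\rm ave}(\pi)\le\mathrm{AoI}\}.$$
Accordingly, $A_{\min}=\inf_\pi A^{\rm ave}(\pi)$ is an infimum over policies only. Two policies will play a special role.

- The **gated** policy $\pi_G$ serves the oldest waiting packet if *some* waiting packet is stale. Otherwise it serves the newest. Its average age is denoted $A_G$.
- The **fresh-first** policy $\pi_0$ serves the oldest waiting packet if *all* waiting packets are stale. Otherwise it serves the newest.

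## III. Age-Jitter Tradeoff

We first express age and variance through a single counting function. Fix a busy period, label its packets $1,\dots,n$, and drop the index $c$. On the triangle $\Omega=\{(s,t):t_1\le s<t<d_n\}$, let
$$N(s,t)=\#\{i:t_i>s,\ t_i'\le t\},\qquad Z=\{(s,t)\in\Omega:N(s,t)=0\}.$$
We write $|Z|$ for the area of $Z$.

**Lemma 1.** *For every schedule, $N\ge N^F$, and*
$$K=\iint_\Omega(N-N^F),\qquad G=|Z^F|-|Z|,\qquad |Z^F|\le\int_{t_1}^{d_n}A^F(t)\,dt .$$

*Proof.* If $a$ packets are generated by time $s$ and $k$ are delivered by time $t$, then $N(s,t)\ge(k-a)^+=N^F(s,t)$.

Next, $\iint N=\sum_i(t_i-t_1)(d_n-t_i')$. Both this sum and $\frac12\sum_iD_i^2$ equal $-\sum_it_it_i'$ plus a term that does not depend on the schedule. This gives the formula for $K$.

For $t\ge d_1$, the section of $Z$ at $t$ is $[t-A(t),t)$. For $t<d_1$, it is $[t_1,t)$ under every schedule, and $t-t_1\le A(t)=A^F(t)$. Integrating over $t$ gives the last two claims. ∎

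We now prove the lower bound.

**Theorem 1.** *In (N) and (P), every policy satisfies*
$$\frac\lambda2(\mathrm{VarD}-V_F)\ \ge\ \kappa A_F-\kappa^2A^{\rm ave},\qquad\kappa=1,2,\dots\tag{2}$$
*In particular,*
$$(A^{\rm ave})^2+2\lambda A^{\rm ave}\,(\mathrm{VarD}-V_F)\ \ge\ A_F^2.\tag{3}$$

*Proof.* Let the informative packets of a busy period be generated at $g_1<\dots<g_R$ and delivered at $e_1<\dots<e_R$. Put $g_0=e_0=t_1$ and $g_{R+1}=e_{R+1}=d_n$. Let $x_r=g_{r+1}-g_r$ and $y_r=e_{r+1}-e_r$.

Let $\tilde N\le N$ count only the informative packets. The newest delivered packet is always informative, so $\{\tilde N=0\}=Z$.

The disjoint triangles $\{g_r\le s<t<g_{r+1}\}$ lie in $Z$, since there no informative packet is generated in $(s,t]$. The disjoint triangles $\{e_r\le s<t<e_{r+1}\}$ also lie in $Z$, since there none is delivered in $(s,t]$. Hence
$$\tfrac12\sum_r x_r^2\le|Z|,\qquad \tfrac12\sum_r y_r^2\le|Z|.$$

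On $[g_r,g_{r+1})\times[e_q,e_{q+1})$ we have $\tilde N=(q-r)^+$. Therefore, for every $l\ge1$,
$$|\{\tilde N=l\}|=\sum_rx_ry_{r+l}\le\tfrac12\sum_rx_r^2+\tfrac12\sum_ry_r^2\le2|Z| .$$
It follows that $|\{\tilde N<l\}|\le(2l-1)|Z|$. By Lemma 1,
$$K\ge\iint_{Z^F}\tilde N\ge\sum_{l=1}^\kappa\big(|Z^F|-(2l-1)|Z|\big)=\kappa^2G-\kappa(\kappa-1)|Z^F| .\tag{4}$$
Bounding $|Z^F|$ by Lemma 1 and applying (1) gives (2).

Lemma 1 also gives $G\ge0$, so $A^{\rm ave}\le A_F$. We can therefore choose an integer $\kappa\ge1$ within $1/2$ of $A_F/(2A^{\rm ave})$. The right side of (2) is then at least $A_F^2/(4A^{\rm ave})-A^{\rm ave}/4$, which gives (3). ∎

The proof has a simple interpretation.

*A packet delivered ahead of its turn covers a part of $Z^F$. The age falls by the area of the union of these parts, while the variance is charged for the sum of their areas. Freshness is therefore cheapest when the parts do not overlap.*

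The gated policy avoids all overlap.

**Theorem 2.** *In (N) and (P),*
$$V(\mathrm{AoI})=V_F+\frac2\lambda(A_F-\mathrm{AoI})\qquad\text{for }A_G\le\mathrm{AoI}\le A_F .$$
*We have $A_G<A_F$ whenever $\mathbf P[S>X]>0$. In (N) with Poisson generation,*
$$\frac{\rho\,\overline W}{1+\rho}-\frac\rho\mu\ \le\ A_F-A_G\ \le\ \frac{\rho\,\overline W}{1+\rho},\qquad\text{where }\overline W=\frac{\lambda\mathbb E[S^2]}{2(1-\rho)} .$$

*Proof.* **1. The line.** The policy $\pi_G$ works in rounds. A round that starts in slot $i$ serves the packets $j,i,i+1,\dots,j-1$ in this order, where $j=f_i$. After slot $k\in[i,j]$, the delivered set is $\{1,\dots,k-1\}\cup\{j\}$.

Let $t\in[d_k,d_{k+1})$, and let $a$ packets be generated by time $s$. If $a<k$, then $N=k-a=N^F$. If $a\ge k$, then $N^F=0$ and $N\le1$. Thus $N-N^F$ is the indicator of $Z^F\setminus Z$, and $K=G$.

Now use $\pi_G$ with probability $p$ and FCFS otherwise, independently in each busy period. By (1), this attains every point of the stated line as $p$ ranges over $[0,1]$. By (2) with $\kappa=1$, no policy does better.

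**2. Its length.** A round contributes
$$\sum_{k=i}^{j-1}(t_j-t_k)(d_{k+1}-d_k)\tag{5}$$
to $G$. If $\mathbf P[S>X]>0$, FCFS waiting times are unbounded, so with positive probability some slot of a busy period has $f_k>k$. The first such slot starts a round for which (5) is positive. Hence $A_G<A_F$.

Consider (N) with Poisson generation. Let $C_0,C_1,\dots$ be the durations of the rounds of a busy period, where $C_0$ is one service time. Round $r+1$ serves the packets generated during round $r$. Hence
$$\mathbb E[C_{r+1}\mid C_r]=\rho C_r,\qquad\mathbb E[C_{r+1}^2\mid C_r]=\lambda\mathbb E[S^2]C_r+\rho^2C_r^2 .$$
Summing over $r$ gives
$$\sum_r\mathbb EC_r=\frac1{\mu(1-\rho)},\qquad\sum_r\mathbb EC_r^2=\frac{\mathbb E[S^2]}{(1-\rho)(1-\rho^2)}.$$
Given $C_r=x$, the mean of (5) for round $r+1$ is $\mu^{-1}\int_0^x\lambda s(1-e^{-\lambda(x-s)})\,ds$. This lies between $(\lambda x^2/2-x)/\mu$ and $\lambda x^2/(2\mu)$. Sum over $r$ and divide by the mean cycle length $1/(\lambda(1-\rho))$. ∎

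We turn to the other end of the curve.

**Theorem 3.** *In (N) and (P), $A^{\rm ave}(\pi_0)=A_{\min}$, and*
$$\lim_{\mathrm{AoI}\downarrow A_{\min}}V(\mathrm{AoI})=V(A_{\min})=\mathrm{VarD}(\pi_0)<\infty .$$

*Proof.* After slot $k$, the newest delivered packet has index at most $f_k$. Under $\pi_0$ equality always holds, so $\pi_0$ minimizes $A(t)$ at all times.

Let $K^0,G^0$ be the values of $K,G$ under $\pi_0$ in a busy period. A schedule with $G=G^0$ must serve $f_k$ in every slot with $f_k>f_{k-1}$, as $\pi_0$ does. The policy $\pi_0$ assigns the remaining packets to the remaining slots in increasing order. By the rearrangement inequality, this maximizes $\sum t_it_i'$. So $G=G^0$ implies $K\ge K^0$.

Let $\theta\in(0,\infty]$ be the least positive value of $G^0-G$ over the finitely many schedules of the period, with $\theta=\infty$ if there is none. Since $K\ge0$, every schedule satisfies $K+\nu(G^0-G)\ge\min(K^0,\nu\theta)$ for all $\nu>0$. By (1),
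$$\frac\lambda2\big(V(\mathrm{AoI})-V_F\big)+\nu(\mathrm{AoI}-A_{\min})\ge\frac{\mathbb E\min(K^0,\nu\theta)}{\mathbb ET_1}.$$
Let $\mathrm{AoI}\downarrow A_{\min}$ and then $\nu\to\infty$. The right side increases to $\frac\lambda2(\mathrm{VarD}(\pi_0)-V_F)$, which is finite. Since $V(\mathrm{AoI})\le V(A_{\min})\le\mathrm{VarD}(\pi_0)$, the claim follows. ∎

## IV. Special Cases with Explicit Tradeoffs

### A. Memoryless Service Times

In setting (P), age and mean delay can be minimized together [1], [4]. Theorem 2 shows that age and delay variance never can. We now compute the variance that minimum age requires.

Let $\hat X(s)=\mathbb E[e^{-sX}]$, let $z\in(0,1)$ solve $z=\hat X(\mu(1-z))$, and put $\eta=\mu(1-z)$. In the stationary GI/M/1 queue, an arrival finds $j$ packets with probability $(1-z)z^j$, and the FCFS delay is exponential with rate $\eta$ [13, Ch. X]. Thus $D=1/\eta$ and $V_F=1/\eta^2$.

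**Theorem 4.** *In (P), let $\beta=\hat X(\mu)$ and $\gamma=\mu\,\mathbb E[Xe^{-\eta X}]$. Then*
$$\frac{V(A_{\min})}{V_F}=1+2z\gamma\,\frac{1-\beta}\beta\ \le\ 2e-1 .$$
*The ratio equals $1+2\rho$ for Poisson generation. For periodic generation, it tends to $2e-1$ as $\rho\uparrow1$.*

*Proof.* **1. The formula.** By Theorem 3, it suffices to compute the stationary delay variance under $\pi_0$. The first Poisson point in an inter-generation interval delivers the packet generated at the start of that interval. Call the other points *spare*. Each spare point delivers the oldest packet present.

Tag a packet that finds $Q$ others. If its own interval contains no point, it leaves at the $(Q+1)$th spare point. Since $Q$ is geometric and independent of the future, we may instead let each spare point deliver it independently with probability $1-z$. It then survives the first $t$ time units of a later interval with probability
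$$\varphi(t)=e^{-\mu t}+\frac{e^{-\eta t}-e^{-\mu t}}z .$$

Let $\Psi(s)=\int_0^\infty e^{-st}\,\mathbf P[\text{delay}>t]\,dt$, and write $u=\hat X(s+\mu)$ and $v=\hat X(s+\eta)$. Summing over the intervals,
$$\Psi(s)=\frac{1-u}{s+\mu}+u\,\frac{\mathbb E\int_0^Xe^{-st}\varphi(t)\,dt}{1-\mathbb E[e^{-sX}\varphi(X)]}=\frac{1-u}{s+\mu}+u\,\frac{\frac{1-v}{s+\eta}-(1-z)\frac{1-u}{s+\mu}}{z-v+(1-z)u}.$$
This rearranges to
$$\Psi(s)=\frac1{s+\eta}-\frac{(z-v)(1-u)}{z-v+(1-z)u}\Big(\frac1{s+\eta}-\frac1{s+\mu}\Big).$$
As $s\downarrow0$, we have $u\to\beta$ and $z-v=\gamma s/\mu+o(s)$. Also $1/\eta-1/\mu=z/\eta$. The second moment of the delay is therefore
$$-2\Psi'(0)=\frac2{\eta^2}\Big(1+z\gamma\frac{1-\beta}\beta\Big).$$
Subtracting $D^2=1/\eta^2$ gives the formula.

**2. The bound.** The function $x\mapsto\log\hat X(\mu(1-x))$ is convex on $[0,1]$, so it lies above its tangent $\log z+(x-z)\gamma/z$ at $x=z$. Taking $x=0$ and $x=1$ gives
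$$\beta\ge ze^{-\gamma},\qquad\gamma\le\frac{z\log(1/z)}{1-z}\le\sqrt z .$$
Hence $z\gamma(1-\beta)/\beta\le\gamma(e^\gamma-\gamma^2)$. The last expression increases on $[0,1]$, so it is at most $e-1$.

For Poisson generation, $z=\gamma=\rho$ and $\beta=\rho/(1+\rho)$. For periodic generation, $\gamma=z/\rho$ and $\beta=e^{-1/\rho}$, and $z\to1$ as $\rho\uparrow1$. ∎

For comparison, the delay under LCFSp in the M/M/1 queue is distributed as a busy period, whose variance is $V_F(1+\rho)/(1-\rho)$. At $\rho=0.9$, LCFSp multiplies the FCFS variance by $19$. The policy $\pi_0$ has the same age process and multiplies it by $2.8$.

### B. Heavy Traffic

Fix the law of $X$, and let $S=\rho\tilde S$, where $\tilde S$ has a fixed law with mean $1/\lambda$. In (P), $\tilde S$ is exponential. We assume:

**(H)** $X$ and $\tilde S$ have finite moments of all orders and are not both deterministic.

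**Theorem 5.** *In (N) or (P), assume (H) and let $\rho\uparrow1$. Then $A_F\sim D\to\infty$, $V_F\sim D^2$ and $A_G\sim A_F/2$. For any constraint $\mathrm{AoI}=\mathrm{AoI}(\rho)<A_F$ that tends to infinity,*
$$V(\mathrm{AoI})-V_F\ \sim\ \begin{cases}\dfrac{A_F^2}{2\lambda\,\mathrm{AoI}},&\mathrm{AoI}\le A_F/2,\\[3mm]\dfrac2\lambda(A_F-\mathrm{AoI}),&\mathrm{AoI}>A_F/2.\end{cases}$$

*Proof.* We use Lemmas 2–5 of the Appendix. Choose the time unit so that $\lambda=1$. Lemma 2 gives the claims on $A_F$ and $V_F$, and Lemma 4 gives the claim on $A_G$.

By passing to subsequences, assume that $\mathrm{AoI}/A_F\to\alpha\in[0,1]$. If $\alpha>1/2$, then eventually $\mathrm{AoI}\ge A_G$, and Theorem 2 applies.

If $\alpha\le1/2$, the claimed expression is asymptotic to $D^2/(2\,\mathrm{AoI})$. Lemma 3, with $\kappa=\max\{1,D/(2\,\mathrm{AoI})\}$, gives this as a lower bound. Lemma 5 gives the matching upper bound. ∎

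In the first case, Theorem 5 reads
$$\frac{V(\mathrm{AoI})}{V_F}=1+\frac{1+o(1)}{2\lambda\,\mathrm{AoI}} .$$
Thus, to first order, holding the age of a heavily loaded queue at $n$ inter-generation times, with $1\ll n\le\lambda A_F/2$, raises the jitter by the fraction $1/(2n)$, whatever the distributions.

## V. Conclusion

We studied the tradeoff between age and delay variance when the service time distribution is given, for non-preemptive service and for preemptive exponential service. The tradeoff is present whenever packets can queue, but the variance stays finite at minimum age. Near FCFS, each unit of age costs exactly $2/\lambda$ units of variance. In heavy traffic, this price holds until the age is halved, and then rises because early deliveries begin to duplicate each other's benefit.

Two ranges are not determined here. At a fixed load we have only bounds strictly between $A_{\min}$ and $A_G$. In heavy traffic, Theorem 5 does not cover age constraints that stay bounded.

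## References

[1] R. Talak and E. Modiano, "Age-delay tradeoffs in single server systems," arXiv:1901.04167, 2019.

[2] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," arXiv:1911.05601, 2019.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?," in *Proc. INFOCOM*, pp. 2731–2735, 2012.

[4] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," arXiv:1709.04956, 2017.

[5] Z. Liu, L. Huang, B. Li, and B. Ji, "Anti-aging scheduling in single-server queues: A systematic and comparative study," arXiv:2003.04271, 2020.

[6] J. F. C. Kingman, "The effect of queue discipline on waiting time variance," *Math. Proc. Cambridge Philos. Soc.*, vol. 58, pp. 163–164, 1962.

[7] D. G. Tambouratzis, "On a property of the variance of the waiting time of a queue," *J. Appl. Probab.*, vol. 5, pp. 702–703, 1968.

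[8] O. A. Vasicek, "An inequality for the variance of waiting time under a general queuing discipline," *Oper. Res.*, vol. 25, pp. 879–884, 1977.

[9] S. Özekici, J. Li, and F. S. Chou, "Waiting time in M/G/1 queues with impolite arrival disciplines," *Probab. Eng. Inf. Sci.*, vol. 9, 1995.

[10] B. Avi-Itzhak and S. Halfin, "Response times in gated M/G/1 queues: The processor-sharing case," *Queueing Systems*, vol. 4, 1989.

[11] M. Moltafet, R. D. Yates, M. Codreanu, and H. R. Sadjadpour, "Age dispersion and higher-order AoI in status update systems," arXiv:2608.01006, 2026.

[12] A. Gut, *Stopped Random Walks*, 2nd ed. Springer, 2009.

[13] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

## Appendix

Throughout, (H) holds, $\lambda=1$ and $\rho\uparrow1$. We write $\xi$ for a unit exponential variable. We write $o_P(x)$ for a term whose ratio to $x$ tends to zero in probability.

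### A. Properties of the FCFS Queue

The queue started empty eventually coincides with its stationary version. By the ergodic theorem, we may compute long-run averages in the stationary queue, indexed by $j\in\mathbb Z$ with $t_0=0$.

Let $W_j$ and $S_j$ be the FCFS waiting and service times of packet $j$. Then $t_j+W_j\le b_j\le d_j=t_j+W_j+S_j$. Let $Q_j=\#\{k<j:d_k>t_j\}$ be the number of packets that $j$ finds in the system. Almost surely,
$$t_j\le b_k\quad\text{implies}\quad k\ge j-Q_j.\tag{6}$$

**Lemma 2.**

1. *$D\to\infty$ and $W_0/D\Rightarrow\xi$. Every moment of $W_0/D$, $Q_0/D$ and $f_0/D$ stays bounded.*
2. *$A_F\sim D$ and $V_F\sim D^2$.*
3. *For each fixed $L$, uniformly over $|j|,|t|\le LD$, we have $t_j=j+o_P(D)$, and each of $b_j-j$, $d_j-j$, $f_j-j$, $Q_j$ and $A^F(t)$ equals $W_0+o_P(D)$.*

*Proof.* 1) Kingman's heavy traffic theorem [13, Sec. X.7] states that $(1-\rho)W_0$ converges in distribution, with convergence of means, to an exponential variable of mean $(\operatorname{Var}X+\operatorname{Var}\tilde S)/2$. This gives the first two claims.

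The variable $W_0$ has the law of $\sup_n(Y_n-(1-\rho)n)$, for a centered random walk $Y_n$ whose steps have bounded moments. The Doob and Marcinkiewicz–Zygmund inequalities give, for every $p\ge2$,
$$\mathbf P[W_0>x]\le\sum_{i\ge0}\mathbf P\Big[\max_{n\le2^{i+1}x/(1-\rho)}Y_n>2^ix\Big]\le C_p\big((1-\rho)x\big)^{-p/2}.$$
Both $\mathbf P[Q_0\ge i]$ and $\mathbf P[f_0\ge i]$ are at most $\mathbf P[W_0+S_0\ge i/2]+\mathbf P[t_i<i/2]$. The last term is exponentially small in $i$. The moment bounds follow.

2) Part 1 gives $V_F\sim D^2$. The FCFS age is $A_F=\mathbb E[X_0^2]/2+\mathbb E[X_0(W_1+S_1)]$ [3]. Since $|W_1-W_0|\le S_0+X_0$ and $W_0$ is independent of $X_0$, we get $A_F=D+O(1)$.

3) By the law of large numbers, the partial sums of $X_j-1$ and of $S_j-1$ are uniformly $o_P(D)$ over $|j|\le LD$. Lindley's recursion then gives $W_j=W_0+o_P(D)$ uniformly. This proves the claims for $t_j$, $b_j$ and $d_j$. The others follow by inverting the increasing sequences $t_j$ and $d_j$, since $W_0/D$ is tight and $L$ is arbitrary. ∎

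### B. The Lower Bound and the Gated Policy

In heavy traffic, (2) extends to real $\kappa$.

**Lemma 3.** *There is $\zeta(\rho)\to0$ such that, for every policy and every real $\kappa\ge1$,*
$$\tfrac12(\mathrm{VarD}-V_F)\ge\kappa(1-\zeta)D-\kappa^2A^{\rm ave}.$$

*Proof.* Fix $h>0$, and let $q(t)=\min\{h,\inf_{|u-t|\le h}A^F(u)\}$. Number the informative packets of the whole sample path, with generation times $g_r$, delivery times $e_r$ and delays $\delta_r=e_r-g_r$.

Packet $r$ contributes
$$I_r=\int_0^\infty\big(A^F(e_r+u)-\delta_r-u\big)^+du$$
to the integral $\iint_{Z^F}\tilde N$ in (4). Here the integrand vanishes once the packet's busy period has ended.

Let $q_r=\min\{h,\inf_{[e_r,e_r+h]}A^F\}$ and $y=\min\{h,e_{r+1}-e_r\}$. Since $\kappa\ge1$ and $A(e_r+u)=\delta_r+u$ for $0\le u<y$,
$$I_r\ge\tfrac12\big((q_r-\delta_r)^+\big)^2\ge\kappa y(q_r-\delta_r)-\tfrac12\kappa^2y^2\ge\int_{e_r}^{e_r+y}\big(\kappa q_r-\kappa^2A(t)\big)dt .$$
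We have $q(t)\le q_r$ on $[e_r,e_r+y]$, and $q(t)\le h\le A(t)$ on the rest of $[e_r,e_{r+1})$. Therefore
$$I_r\ge\int_{e_r}^{e_{r+1}}\big(\kappa q(t)-\kappa^2A(t)\big)\,dt.$$
Summing over $r$ gives
$$\tfrac12(\mathrm{VarD}-V_F)\ge\kappa\bar q-\kappa^2A^{\rm ave},\qquad\bar q=\mathbb E\int_0^{X_0}q(t)\,dt .$$
The constant $\bar q$ depends on neither $\kappa$ nor the policy.

Take $h=LD$. Lemma 2, the independence of $X_0$ and $W_0$, and Fatou's lemma give $\liminf\bar q/D\ge\mathbb E\min(L,\xi)=1-e^{-L}$. Now let $L\to\infty$ sufficiently slowly. ∎

**Lemma 4.** $A_G\sim D/2$.

*Proof.* Share the gain (5) of each round equally among its slots. Then $A_F-A_G$ is the expected share of slot $0$.

Let $i\le0\le j=f_i$ be the ends of the round containing slot $0$. By (6), $i\ge-Q_0$. Lemma 2 then gives $j-i=W_0+o_P(D)$, and shows that (5) equals
$$\sum_{k=i}^{j-1}(j-k)(d_{k+1}-d_k)+o_P(D^2)=\sum_{l=i+1}^j(d_l-d_i)+o_P(D^2)=\tfrac12W_0^2+o_P(D^2).$$
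The share is thus $W_0/2+o_P(D)$. By Fatou's lemma, $\limsup A_G/D\le1/2$.

Conversely, $\frac12(\mathrm{VarD}(\pi_G)-V_F)=A_F-A_G$, because $K=G$ under $\pi_G$. Lemma 3, with a fixed $\kappa>1$, then gives $\liminf A_G/D\ge1/(\kappa+1)$. Let $\kappa\downarrow1$. ∎

### C. An Asymptotically Optimal Policy

The policy below lets occasional packets jump the queue, at a spacing proportional to the current queue length.

**Lemma 5.** *If $\mathrm{AoI}\to\infty$ and $\mathrm{AoI}\le D$, then $V(\mathrm{AoI})-V_F\le(1+o(1))D^2/(2\,\mathrm{AoI})$.*

*Proof.* **1. The policy.** Fix $\varepsilon\in(0,1)$, and let $a\to\infty$ with $a\le D$. Put
$$\chi(x)=\min\{\max\{x,\varepsilon\},1/\varepsilon\},\qquad\tau_j=\lceil2a\,\chi(Q_j/D)\rceil,\qquad\bar\tau=\lceil2a/\varepsilon\rceil .$$
Mark packet $1$. If packet $j$ is marked, the next marked packet is $j'=j+\tau_j$. In each slot, serve the latest marked packet generated so far if it is unserved, and the oldest waiting packet otherwise. We may assume that $2a\varepsilon\ge2$, so no two marked packets are adjacent.

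Let $H_j\ge0$ be a stationary functional of the queue. Spreading $H_j$ equally over the indices $j,\dots,j'-1$ shows that, almost surely,
$$\limsup_n\frac1n\sum_{\text{marked }j\le n}H_j\le\mathbb E\Big[\max_{-\bar\tau<j\le0}\frac{H_j}{\tau_j}\Big].\tag{7}$$
Write $w=W_0/D$. By Lemma 2, $\tau_j=2a\chi(w)+o_P(a)$ uniformly over $|j|\le\bar\tau$.

**2. Age.** Let $R_j=d_k-t_j$, where $k$ is the first slot with $b_k\ge t_j$. If $j$ is marked, some packet of index at least $j$ is delivered by time $t_j+R_j$.

The integral of the age is the area of $\{(s,t):t-A(t)\le s<t\}$. For consecutive marked packets $j<j'$, the part with $t_j\le s<t_{j'}$ therefore has area at most
$$H_j=\tfrac12(t_{j'}-t_j)^2+(t_{j'}-t_j)R_{j'} .$$

We claim that $\mathbb ER_0^2=O(1)$. In (P), $R_0$ is exponential with rate $\mu$. In (N), either $R_j$ is a single service time starting at $t_j$, or $j$ is generated during some service $k$ and $R_j\le S_k+S_{k+1}$. Given the service times, the mean number of packets generated during service $k$ is at most $C(1+S_k)$, by the linear bound on the renewal function. Averaging over services gives
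$$\mathbb ER_0^2\le\mathbb ES_0^2+C\,\mathbb E[(1+S_0)(S_0+S_1)^2]=O(1).$$
Consequently $R^*=\max_{|j|\le\bar\tau}R_j$ is $O(\sqrt a)$ in $L^2$.

By the law of large numbers, $t_{j'}-t_j=\tau_j+o_P(a)$ uniformly over $-\bar\tau<j\le0$. The maximum in (7), divided by $a$, is thus $\chi(w)+o_P(1)$. It is bounded by $(Y^2+YR^*/a)/\varepsilon$, where $Y=(t_{\bar\tau}-t_{-\bar\tau})/a$ has bounded moments, so it is uniformly integrable. Hence
$$A^{\rm ave}\le a\big(\mathbb E\chi(\xi)+o(1)\big).\tag{8}$$

**3. Variance.** Let $\Gamma_k=\sum_{l\le k}(t_{\sigma(l)}-t_l)\ge0$, which vanishes in the last slot of each busy period. Integrating over $s$ in Lemma 1 gives $K=\sum_kS_{k+1}\Gamma_k$. The variable $S_{k+1}$ is independent of $\Gamma_k$ and has mean $\rho<1$. Thus
$$\mathrm{VarD}-V_F\le2\limsup_n\frac1n\sum_{k\le n}\mathbb E\Gamma_k.$$
The sum of $\Gamma_k$ over a busy period is at most $n_c^2B_c$, so almost sure bounds on this average again suffice.

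After slot $k$, call packet $j$ *early* if $j>k$ and it has been served. Call it *late* if $j\le k$ and it has not. The two sets have the same size $c_k$, and
$$\Gamma_k=\sum_{j\text{ early}}(t_j-t_k)+\sum_{j\text{ late}}(t_k-t_j).$$
We will use $\Theta=\sup_{i\ge1}|t_{-i}|/i$. It has finite moments of all orders, by Doob's inequality for the reversed martingale of sample means.

*Early packets.* The oldest waiting packet in slot $l$ has index at most $l$, so every early packet is marked. By (6), a marked packet $j$ contributes in total at most
$$\Phi_j=\sum_{i=1}^{Q_j}(t_j-t_{j-i}).$$
By Lemma 2, $\Phi_j=W_0^2/2+o_P(D^2)$ uniformly over $-\bar\tau<j\le0$. Since $j-Q_j$ is nondecreasing, we also have $\Phi_j\le(\bar\tau+Q_{-\bar\tau})^2\Theta$ on this range. So $\max_j\Phi_j/D^2$ is uniformly integrable. By (7), the early packets contribute on average at most
$$\frac{D^2}{4a}\Big(\mathbb E\frac{\xi^2}{\chi(\xi)}+o(1)\Big).$$

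*Late packets.* The early packets are marked and lie in $(k,f_k]$, so $c_k\le1+(f_k-k)/(2a\varepsilon)$. Let $j$ be the oldest late packet. Every unmarked packet in $[j,k]$ is also late, since an unmarked packet is served only when it is the oldest. As marked packets are not adjacent, $k-j\le2c_k$.

The late sum is therefore at most $c_k(t_k-t_{k-2c_k})$. Its long-run average is at most
$$2\,\mathbb E\Big[\Big(1+\frac{f_0}{2a\varepsilon}\Big)^2\Theta\Big]=O(D^2/a^2)=o(D^2/a).$$
Combining the two parts,
$$\mathrm{VarD}-V_F\le\frac{D^2}{2a}\Big(\mathbb E\frac{\xi^2}{\chi(\xi)}+o(1)\Big).\tag{9}$$

**4. Choice of parameters.** The expectations in (8) and (9) both tend to $1$ as $\varepsilon\downarrow0$. Given $\delta>0$, choose $\varepsilon$ so that both are below $1+\delta$, and take $a=\mathrm{AoI}/(1+\delta)$. For $\rho$ close to $1$, the policy meets the age constraint, and its excess variance is at most $(1+\delta)^2D^2/(2\,\mathrm{AoI})$. Let $\delta\downarrow0$. ∎
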